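\documentclass[a4paper,12pt,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eins}{\mathbf{1}}

\begin{document}

\title{The exact order of differentiability of expectile-based risk functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kr\"atschmer and Z\"ahle \cite{KZ} proved that the expectile functional is quasi-Hadamard differentiable at every distribution function that is continuous at its expectile. In this article we determine the largest remainder of the first-order expansion over a Wasserstein-$1$ ball. We obtain it up to absolute constants for all integrable distributions, all levels and all radii, and with the exact constant as the radius tends to zero. This yields necessary and sufficient conditions for Fr\'echet differentiability of a single expectile and of the whole expectile curve, and for each power rate of the remainder. We also obtain two-sided bounds for the rate in the limit theorem for the empirical expectile, assuming only a finite variance.
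\end{abstract}

\section{Introduction}

Let $X$ be an integrable random variable on a probability space $(\Omega,\mathcal F,\pr)$, let $\alpha\in(0,1)$, and put $U_\alpha(x):=\alpha x^+-(1-\alpha)x^-$. The $\alpha$-expectile of $X$ is the unique solution $y$ of $\ex[U_\alpha(X-y)]=0$. The notion goes back to Newey and Powell \cite{NP}, and for $\alpha\ge1/2$ it defines a coherent risk measure; see Bellini et al.\ \cite{BKMR}. Write $\F_1$ for the set of distribution functions with a finite first moment. The expectile is then given by the functional $\cR_\alpha(F):=\cU_\alpha(F)^{-1}(0)$ on $\F_1$, where
\begin{equation}\label{U}
\cU_\alpha(F)(y):=\int U_\alpha(x-y)\,dF(x)=\alpha\int_y^\infty(1-F)-(1-\alpha)\int_{-\infty}^yF .
\end{equation}
Integrals without an integrator refer to Lebesgue measure. We denote by $(\bL_1,\|\cdot\|_1)$ the space of Lebesgue integrable functions on $\R$, so that $\|G-F\|_1$ is the Wasserstein-$1$ distance of $F,G\in\F_1$.

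The main theorem of Kr\"atschmer and Z\"ahle \cite[Theorem 2.3]{KZ} states that $\cR_\alpha$ is quasi-Hadamard differentiable for $\|\cdot\|_1$, with a linear derivative, at every $F$ that is continuous at $\cR_\alpha(F)$. Directional derivatives of general coherent risk functionals at piecewise smooth $F$ had been obtained in \cite{KSZ}. Later work turned to several levels at once. Zwingmann and Holzmann \cite{ZH} handle atoms on compact sets of levels by means of semi-Hadamard differentiability in the hypi-semimetric. Yomakou et al.\ \cite[Proposition S.4.1]{YTT} prove tangential Hadamard differentiability of the expectile path for $\|\cdot\|_1$ under a regularity condition.

Results of Hadamard type control the remainder along convergent sequences of directions, and they provide no rate. For whole Wasserstein balls, it is known that $\cR_\alpha$ is Lipschitz continuous \cite{BKMR,Delbaen}, and its largest value has been studied in \cite{HCM,YM}. The classical theory of Fr\'echet differentiable M-functionals \cite{Clarke} requires a bounded score and so excludes $U_\alpha$.

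Here we determine the supremum $\cE(\delta)$ of the remainder over the ball of radius $\delta$ around an arbitrary $F\in\F_1$. Theorem \ref{main} gives an explicit quantity $B(\delta)$ with $B(\delta)/23\le\cE(\delta)\le8B(\delta)$, as well as the exact asymptotics of $\cE(\delta)$ as $\delta\downarrow0$. In particular, for $\alpha\ne1/2$ the hypothesis of \cite{KZ} is equivalent to Fr\'echet differentiability. When $F$ has a positive derivative at its expectile, the exact order of the remainder is $\delta^{3/2}$. As the constants do not depend on the level, the theorem also covers $\alpha\to1$ and the expectile curve on all of $(0,1)$.

The identities behind this theorem also give the speed of convergence in the limit theorem of Holzmann and Klar \cite{HK} for the empirical expectile. Upper bounds of Berry--Esseen type for M-estimators are known under smoothness and moment conditions; see, for instance, \cite{BBG}. We prove matching upper and lower bounds, up to an additive $n^{-1/2}$, for every distribution with a finite positive variance. For sample means, bounds of this type are classical \cite{Rozovskii,Hall,HB}.

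Section \ref{sec:reg} presents the main theorem and its analytic consequences, and Section \ref{sec:est} deals with estimation. The main theorem is proved in Section \ref{sec:proof} and the other results in Section \ref{sec:rest}. The Appendix contains two lemmas on normal approximation.

\section{Regularity of the functional $\cR_\alpha$}\label{sec:reg}

Fix $F\in\F_1$ and set
\begin{gather*}
m:=\cR_\alpha(F),\qquad p_-:=F(m-),\qquad p_+:=F(m),\qquad \kappa:=2\alpha-1,\\
D(w):=\alpha(1-w)+(1-\alpha)w=\alpha-\kappa w,\qquad d_\pm:=D(p_\pm).
\end{gather*}
Since $\cU_\alpha(F)(m)=0$, we have $p_-<1$ and $p_+>0$. Define two increasing bijections of $\R$ by
\[
\lambda(t):=\int_m^{m+t}D(F(x))\,dx,\qquad \lambda_0(t):=d_+t^+-d_-t^- .
\]
They are related by $\lambda=\lambda_0-\kappa\Lambda$, where
\[
\Lambda(t):=\int_m^{m+t}(F-p_+)\quad(t\ge0),\qquad \Lambda(t):=\int_{m+t}^m(p_--F)\quad(t<0).
\]
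The function $\Lambda$ is nonnegative, convex and $1$-Lipschitz, and $\Lambda(t)=o(|t|)$ as $t\to0$. For $v\in\bL_1$ put
\[
L(v):=-(1-\alpha)\int_{-\infty}^mv-\alpha\int_m^\infty v,\qquad \dot\cR_{\alpha;F}(v):=\lambda_0^{-1}(L(v)).
\]
If $F$ is continuous at $m$, then $\dot\cR_{\alpha;F}$ is the linear derivative found in \cite{KZ}. In general it is the directional derivative.

\begin{proposition}\label{directional}
Let $F\in\F_1$. If $0<\varepsilon_n\to0$, $v_n\to v$ in $\bL_1$ and $F+\varepsilon_nv_n\in\F_1$, then $(\cR_\alpha(F+\varepsilon_nv_n)-\cR_\alpha(F))/\varepsilon_n\to\dot\cR_{\alpha;F}(v)$.
\end{proposition}

\begin{definition}
For $G\in\F_1$ let $r_\alpha(G):=\cR_\alpha(G)-\cR_\alpha(F)-\dot\cR_{\alpha;F}(G-F)$. The modulus of differentiability of $\cR_\alpha$ at $F$ is
\[
\cE(\delta)=\cE_{\alpha;F}(\delta):=\sup\big\{|r_\alpha(G)|:\ G\in\F_1,\ \|G-F\|_1\le\delta\big\},\qquad\delta>0.
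\]
We call $\cR_\alpha$ Fr\'echet differentiable at $F$ if some bounded linear $T:\bL_1\to\R$ satisfies $\cR_\alpha(G)-\cR_\alpha(F)-T(G-F)=o(\|G-F\|_1)$ as $\|G-F\|_1\to0$, $G\in\F_1$.
\end{definition}

For the mean we have $\cE_{1/2;F}=0$. Replacing $(X,\alpha)$ by $(-X,1-\alpha)$ preserves Wasserstein distances, changes the signs of the expectile and of $L$, and interchanges $d_+$ and $d_-$. It therefore preserves $\cE$. Unless stated otherwise, we assume from now on that $\alpha\in(1/2,1)$. Then $1-\alpha\le d_+\le d_-\le\alpha$, and we write $\beta:=\alpha/(1-\alpha)$.

\subsection{The modulus of differentiability}

The modulus depends on how cheaply mass can be transported to $m$. Let
\[
A(w):=\int_m^\infty(w-F)^++\int_{-\infty}^m(F-w)^+,\qquad w\in[0,1].
\]
This function is finite, continuous and convex, and its zero set is $[p_-,p_+]$. For $t\ge0$ write $\{A\le t\}=[w_-(t),w_+(t)]$, and set
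\[
u_+(t):=w_+(t)-p_-,\qquad u_-(t):=p_+-w_-(t),\qquad u(t):=w_+(t)-w_-(t).
\]
Thus $u_+(t)$ and $u_-(t)$ are the largest masses that can be moved to $m$ at cost at most $t$ from $[m,\infty)$ and from $(-\infty,m]$, respectively. We have $u_+\vee u_-\le u\le u_++u_-$, and $w_\pm(t)\to p_\pm$ as $t\downarrow0$. By the convexity of $A$, each of the functions $g=u,\,u_+,\,u_-,\,w_+-p_+$ is nonnegative, nondecreasing and concave. Hence
\begin{equation}\label{concave}
g(\theta t)\ge\theta g(t)\qquad\text{for all }\theta\in[0,1],\ t\ge0.
\end{equation}
Finally, let
\[
J(\delta):=\lambda^{-1}(\alpha\delta)-\frac{\alpha\delta}{d_+}=\frac{\kappa}{d_+}\,\Lambda\big(\lambda^{-1}(\alpha\delta)\big),\qquad
B(\delta):=J(\delta)+\frac{\kappa\delta}{d_+}\min\Big\{1,\frac{u(\delta)}{d_+}\Big\}.
\]
We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ is bounded away from $0$ and $\infty$.

\begin{theorem}\label{main}
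Let $\alpha\in(1/2,1)$ and $F\in\F_1$ be arbitrary.
\begin{itemize}
\item[(i)] For every $\delta>0$,
\[
\tfrac1{23}\,B(\delta)\le\cE(\delta)\le8\,B(\delta).
\]
If $u(\delta)\le d_+/4$, then also $\cE(\delta)\le4\kappa\,\delta\,u(\delta)/d_+^2$.
\item[(ii)] As $\delta\downarrow0$,
\[
\cE(\delta)\sim\frac{\kappa\,M(\delta)}{d_-d_+},\qquad\text{where}\quad M(\delta):=\max\Big\{\alpha\delta\,u_+(\delta),\ \sup_{0\le t\le\delta}(\alpha\delta-\kappa t)\,u_-(t)\Big\}.
\]
\end{itemize}
\end{theorem}

We have not tried to optimize the constants in (i). Since $(1-\alpha)\delta u(\delta)/2\le M(\delta)\le\delta u(\delta)$, part (ii) shows that for fixed $\alpha$ and $F$,
\begin{equation}\label{order}
\cE(\delta)\asymp\delta\,u(\delta)\qquad\text{as }\delta\downarrow0 .
\end{equation}

\begin{corollary}\label{cor:fixed}
Let $\alpha\in(1/2,1)$ and $F\in\F_1$, and let $\delta\downarrow0$.
\begin{itemize}
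\item[(i)] We have $\cE(\delta)/\delta\to\alpha\kappa(p_+-p_-)/(d_-d_+)$. The functional $\cR_\alpha$ is Fr\'echet differentiable at $F$ if and only if $F$ is continuous at $m$.
\item[(ii)] For $b>0$, we have $\cE(\delta)=O(\delta^{1+b/(1+b)})$ if and only if $F(m+s)-F(m-s)=O(s^b)$ as $s\downarrow0$.
\item[(iii)] We have $\cE(\delta)=O(\delta^2)$ if and only if $F$ is constant near $m$. There is no $F$ with $\cE(\delta)=o(\delta^2)$.
\item[(iv)] If $F$ is differentiable at $m$ with $F'(m)>0$, then
\[
\cE(\delta)\sim\frac{\alpha(2\alpha-1)\sqrt{2F'(m)}}{\big((1-2\alpha)F(m)+\alpha\big)^2}\;\delta^{3/2}.
\]
\end{itemize}
\end{corollary}

Fr\'echet differentiability implies quasi-Hadamard differentiability, so part (i) contains Theorem 2.3 of \cite{KZ}. It also shows that at an atom the expansion of Proposition \ref{directional} is not uniform over bounded sets of directions.

\subsection{Uniformity in the level}

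The supremum of $|\dot\cR_{\alpha;F}(G-F)|$ over the ball of radius $\delta$ is $\alpha\delta/d_+$; see the proof of Lemma \ref{lem:extremal}. Theorem \ref{main}(i) immediately tells us when the remainder is negligible on this scale.

\begin{corollary}\label{cor:array}
Along any sequence of triplets $(\alpha,F,\delta)$ with $\inf\alpha>1/2$, we have $\cE(\delta)=o(\delta/d_+)$ if and only if $u(\delta)=o(d_+)$.
\end{corollary}

\begin{example}
Let $F(x)=1-x^{-a}$ for $x\ge1$, where $a>1$, and let $\alpha\uparrow1$. The equation $\cU_\alpha(F)(m)=0$ gives $m^{-a}\sim(a-1)(1-\alpha)$, and so $d_+\asymp m^{-a}$. Moreover, once $m^{-a}\le1/2$,
\[
A\big(F(m)+\eta m^{-a}\big)=m^{1-a}\int_0^\eta\big((1-y)^{-1/a}-1\big)\,dy,\qquad|\eta|<1.
\]
The remainder is therefore negligible if and only if $\delta=o(m^{1-a})$, that is, if and only if $\delta=o((1-\alpha)^{1-1/a})$.\hfill$\Diamond$
\end{example}

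The next result concerns the expectile curve, so here $\alpha$ ranges over $(0,1)$.

\begin{corollary}\label{cor:curve}
Let $F\in\F_1$.
\begin{itemize}
\item[(i)] Let $q:(0,1)\to(0,\infty)$ be continuous. Then
\[
\sup_{0<\alpha<1}q(\alpha)\,\cE_{\alpha;F}(\delta)=o(\delta)\qquad\text{as }\delta\downarrow0
\]
if and only if $F$ is continuous at $\cR_\alpha(F)$ for every $\alpha\ne1/2$ and $q(\alpha)=o(\alpha(1-\alpha))$ as $\alpha\downarrow0$ and as $\alpha\uparrow1$.
\item[(ii)] Let $F$ be nondegenerate, $I\subseteq(0,1)$ compact and $1\le k<\infty$. Then there is a constant $C$ such that
\[
\Big(\int_I|r_\alpha(G)|^k\,d\alpha\Big)^{1/k}\le C\,\|G-F\|_1^{1+1/k}\qquad\text{for all }G\in\F_1 .
\]
\end{itemize}
\end{corollary}

Part (i) characterizes Fr\'echet differentiability of the curve for the norm $\sup q|\cdot|$. In part (ii), $\dot\cR_{\alpha;F}$ is linear for all but countably many $\alpha$. Thus the curve is Fr\'echet differentiable as a map into $L^k(I)$ at every nondegenerate $F$, whether or not $F$ has atoms.

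\section{Estimation of $\cR_\alpha(F)$}\label{sec:est}

If an estimator $\widehat F_n$ with values in $\F_1$ satisfies $\|\widehat F_n-F\|_1=O_\pr(\delta_n)$ for some $\delta_n\downarrow0$, then (\ref{concave}) and (\ref{order}) give $r_\alpha(\widehat F_n)=O_\pr(\delta_nu(\delta_n))$. In contrast to the functional delta-method, this does not require tightness of $(\widehat F_n-F)/\delta_n$.

More can be said for the empirical distribution function $\widehat F_n$ of i.i.d.\ random variables $X_1,\dots,X_n$ with distribution function $F$ and finite positive variance. Put
\[
Y_i:=U_\alpha(X_i-m),\quad \sigma^2:=\ex[Y_1^2],\quad \xi_i:=\frac{Y_i}{\sigma\sqrt n},\quad \overline Y_n:=\frac1n\sum_{i=1}^nY_i=L(\widehat F_n-F).
\]
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Holzmann and Klar \cite[Theorem 7]{HK} showed that
\[
\Delta_n:=\sup_{x\in\R}\big|\pr\big[\sqrt n\,(\cR_\alpha(\widehat F_n)-m)\le x\big]-\Phi(\lambda_0(x)/\sigma)\big|
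\]
tends to zero. The limit law is normal precisely when $F$ is continuous at $m$. The speed of convergence is governed by a tail term and a local term:
\begin{align}
\tau_n&:=n\,\ex[\xi_1^2\wedge\xi_1^4]+n\,\big|\ex[\xi_1^3\eins_{\{|\xi_1|\le1\}}]\big|,\label{tau}\\
\omega_n&:=\sup_{x\in\R}\ \sqrt n\,\Lambda(x/\sqrt n)\,\varphi(\lambda_0(x)/\sigma).\nonumber
\end{align}

\begin{theorem}\label{rate}
Let $\alpha\in(1/2,1)$, and let $(X_i)$ be i.i.d.\ with finite positive variance. With constants depending only on $\alpha$ and $F$, we have
\begin{itemize}
\item[(i)] $\sup_{t\in\R}\big|\pr[\cR_\alpha(\widehat F_n)-m\le t]-\pr[\overline Y_n\le\lambda(t)]\big|=O(n^{-1/2})$,
\item[(ii)] $\Delta_n+n^{-1/2}\asymp\tau_n+\omega_n+n^{-1/2}$.
\end{itemize}
\end{theorem}

The point of the lower bound is that the two sources of error cannot cancel. The local error has a constant sign because $\Lambda\ge0$, whereas the error in the central limit theorem attains its full order with either sign (Lemma \ref{lem:sums}). The theorem makes no assertion about rates faster than $n^{-1/2}$. It yields the following counterpart of Ibragimov's theorem \cite{Ibragimov} for sums.

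\begin{corollary}\label{cor:rate}
In the setting of Theorem \ref{rate}, let $0<\gamma\le1$. Then $\Delta_n=O(n^{-\gamma/2})$ if and only if the following conditions hold:
\begin{itemize}
\item[(a)] $\pr[|X_1|>x]=O(x^{-2-\gamma})$ as $x\to\infty$.
\item[(b)] $\pr[0<|X_1-m|\le s]=O(s^\gamma)$ as $s\downarrow0$.
\item[(c)] If $\gamma=1$, then $\sup_{x>0}|\ex[Y_1^3\eins_{\{|Y_1|\le x\}}]|<\infty$.
\end{itemize}
\end{corollary}

\begin{example}
Suppose that $\ex[|X_1|^3]<\infty$. For integer-valued data we get $\Delta_n=O(n^{-1/2})$, even if $m$ is an atom. If instead $\pr[0<|X_1-m|\le s]\asymp s^\gamma$ with $0<\gamma<1$, then Theorem \ref{rate} gives $\Delta_n\asymp n^{-\gamma/2}$, even for bounded data.\hfill$\Diamond$
\end{example}

\section{Proof of Theorem \ref{main}}\label{sec:proof}

By translation we may assume that $m=0$. Given $G\in\F_1$, we write
\[
v:=G-F,\qquad h:=\cR_\alpha(G),\qquad L:=L(v),\qquad r:=r_\alpha(G),\qquad \bar w:=\frac1h\int_0^hG,
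\]
with $\bar w:=p_+$ if $h=0$. Let $(p_*,d_*)$ be $(p_+,d_+)$ if $h\ge0$, and $(p_-,d_-)$ if $h<0$.

\subsection{Auxiliary lemmas}

The first lemma expresses $h$ through a secant slope, a familiar device for M-functionals; see \cite{BS}. The Lipschitz bound in (\ref{id1}) is known from \cite{BKMR,Delbaen}.

\begin{lemma}\label{lem:id}
For every $G\in\F_1$,
\begin{gather}
L=\int_0^hD(G)=hD(\bar w),\qquad |L|\le\alpha\|v\|_1,\qquad|h|\le\beta\|v\|_1,\label{id1}\\
\lambda(h)=L+\kappa\int_0^hv,\qquad|\lambda(h)|\le\alpha\|v\|_1,\label{id2}\\
r=L\Big(\frac1{D(\bar w)}-\frac1{d_*}\Big)=\frac{\kappa L(\bar w-p_*)}{d_*D(\bar w)}=\frac\kappa{d_*}\Big(\Lambda(h)+\int_0^hv\Big).\label{id3}
\end{gather}
\end{lemma}

\begin{proof}
By (\ref{U}), the function $\cU_\alpha(G)$ is absolutely continuous with derivative $-D(G)$. It equals $L$ at $0$ and vanishes at $h$. Together with $D\ge1-\alpha$, this gives (\ref{id1}). The identity in (\ref{id2}) follows from $D(F)=D(G)+\kappa v$. Its right-hand side equals $-(1-\alpha)\int_{-\infty}^hv-\alpha\int_h^\infty v$, whence the bound. Since $L$ and $h$ have the same sign, $r=h-L/d_*=(\lambda(h)+\kappa\Lambda(h)-L)/d_*$. Now (\ref{id1}) and (\ref{id2}) yield (\ref{id3}).
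\end{proof}

By (\ref{id2}) and the monotonicity of $\Lambda$ on $[0,\infty)$,
\begin{equation}\label{Jbound}
\kappa\Lambda(h)/d_+\le J(\delta)\qquad\text{if }\|v\|_1\le\delta\text{ and }h\ge0.
\end{equation}

\begin{lemma}\label{lem:cost}
Let $G\in\F_1$ and $s\ge0$. Then
\begin{align*}
A(w)&\le\int_0^\infty|v|+s(w-p_+)&&\text{if }p_+\le w\le G(s),\\
A(w)&\le\int_{-\infty}^0|v|+s(p_--w)&&\text{if }G(-s)\le w\le p_- .
\end{align*}
\end{lemma}

\begin{proof}
In the first case $A(w)=\int_0^\infty(w-F)^+$. The integrand is at most $w-p_+$ on $(0,s)$, and at most $(G-F)^+$ on $[s,\infty)$. The second case is symmetric.
\end{proof}

Next we construct perturbations with a large remainder. In part (i) we send a vanishing mass to infinity, as is customary in optimization over Wasserstein-$1$ balls.

\begin{lemma}\label{lem:extremal}
Let $\delta>0$.
\begin{itemize}
\item[(i)] We have $\cE(\delta)\ge J(\delta)$. If $w\in[p_+,1]$ and $2A(w)<\delta$, then
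\[
\cE(\delta)\ge\kappa\alpha\,(\delta-2A(w))\,(w-p_+)/d_+^2 .
\]
\item[(ii)] Let $w\in[0,p_-]$ with $A(w)\le\delta$, and choose $c\ge0$ with $\int_0^c(F-w)=\delta-A(w)$. Let $G:=F\wedge w$ on $(-\infty,c)$ and $G:=F$ on $[c,\infty)$. Then $\|v\|_1=\delta$, $L=\alpha\delta-\kappa A(w)>0$, and
\begin{align}
\cE(\delta)&\ge\frac{\kappa\,(\alpha\delta-\kappa A(w))\,(p_+-w)}{d_+D(w)}&&\text{if }h\le c,\label{low1}\\
\cE(\delta)&\ge\frac{\kappa\,(\delta-A(w))}{2d_+}&&\text{if }h>c.\label{low2}
\end{align}
\end{itemize}
\end{lemma}

\begin{proof}
(i): Let $H:=F$ on $(-\infty,0)$ and $H:=F\vee w$ on $[0,\infty)$, so that $\|H-F\|_1=A(w)$. For $\varepsilon\in(0,1)$ let
\[
G:=(1-\varepsilon)H+\varepsilon H\big(\,\cdot-(\delta-A(w))/\varepsilon\big).
\]
Then $0\le H-G\le\varepsilon H$ and $\int(H-G)=\delta-A(w)$, and so $\|v\|_1\le\delta$. As $\varepsilon\downarrow0$ we have $\int_{-\infty}^0(H-G)\to0$, and hence $L\to\alpha(\delta-2A(w))>0$. For small $\varepsilon$ it follows that $h>0$ and $\bar w\ge(1-\varepsilon)w$. The second assertion now follows from (\ref{id3}) and $D(w)\le d_+$. For $w=p_+$ we have $H=F$ and $|\int_0^hv|\le\varepsilon\beta\delta$. Then $\lambda(h)\to\alpha\delta$ by (\ref{id2}), and $r=h-L/d_+\to J(\delta)$.

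(ii): A suitable $c$ exists because $w\le p_-<1$. Clearly $G\in\F_1$, $v\le0$, $\int_{-\infty}^0|v|=A(w)$ and $\int_0^\infty|v|=\delta-A(w)$. This gives the values of $\|v\|_1$ and $L$, and so $h>0$. If $h\le c$, then $\bar w=w$, and (\ref{id3}) yields (\ref{low1}). If $h>c$, then $\int_0^hv=-(\delta-A(w))$. By (\ref{id3}), (\ref{Jbound}) and part (i), we get $\kappa(\delta-A(w))/d_+\le|r|+J(\delta)\le2\cE(\delta)$.
\end{proof}

\subsection{Main part of the proof}

{\em Step 1 (upper bounds in (i)).} Let $\|v\|_1\le\delta$. If $h\ge0$, then $|r|\le J(\delta)+\kappa\delta/d_+$ by (\ref{id3}) and (\ref{Jbound}). If $h<0$, then the inequality $D(F)\ge\alpha(p_--F)$ gives $\alpha\Lambda(h)\le|\lambda(h)|\le\alpha\delta$, and so $|r|\le2\kappa\delta/d_-$. Altogether,
\[
\cE(\delta)\le J(\delta)+2\kappa\delta/d_+ .
\]
This is at most $8B(\delta)$ if $u:=u(\delta)>d_+/4$.

Now assume that $u\le d_+/4$. Note that $u>0$ by the continuity of $A$, and put $s:=\delta/(2u)$. We claim that $w:=G(s)\le p_-+2u$. This is clear if $w\le w_+(\delta)$. Otherwise $w_+(\delta)<1$, so that $A(w_+(\delta))=\delta$ and $a:=w_+(\delta)-p_+\in(0,u]$. The convexity of $A$ and Lemma \ref{lem:cost} give
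\[
\frac\delta a\,(w-p_+)\le A(w)\le\delta+\frac\delta{2a}\,(w-p_+).
\]
Hence $w-p_+\le2a$, and so $w-p_-\le2(w_+(\delta)-p_-)\le2u$, as claimed. Symmetrically, $G(-s)\ge p_+-2u$.

On $[-s,s]$ we thus have $|G-p_\pm|\le2u$ and $D(G)\ge d_+/2$. Since $sd_+/2\ge\delta\ge|L|$, (\ref{id1}) implies $|h|\le s$. Therefore $|\bar w-p_*|\le2u$ and $D(\bar w)\ge d_+/2$. By (\ref{id3}), $|r|\le4\kappa\delta u/d_+^2\le4B(\delta)$.

\medskip
{\em Step 2 (lower bound in (i)).} Lemma \ref{lem:extremal}(i) with $w=w_+(\delta/4)$, together with (\ref{concave}) and $\alpha\ge1/2$, gives
\[
\frac{\kappa\delta}{d_+}\cdot\frac{w_+(\delta)-p_+}{d_+}\le16\,\cE(\delta).
\]
Next apply Lemma \ref{lem:extremal}(ii) with $w=w_-(\delta/2)$. Both $\alpha\delta-\kappa A(w)$ and $\delta-A(w)$ are at least $\delta/2$. Since $p_+-w\ge u_-(\delta)/2$ and $D(w)\le d_++(p_+-w)$,
\[
\frac{p_+-w}{D(w)}\ge\frac{u_-(\delta)}{2d_++u_-(\delta)}\ge\frac13\min\Big\{1,\frac{u_-(\delta)}{d_+}\Big\}.
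\]
Whichever of (\ref{low1}) and (\ref{low2}) applies, we obtain
\[
\frac{\kappa\delta}{d_+}\min\Big\{1,\frac{u_-(\delta)}{d_+}\Big\}\le6\,\cE(\delta).
\]
As $u=(w_+-p_+)+u_-$ and $J\le\cE$, it follows that $B(\delta)\le23\,\cE(\delta)$.

\medskip
{\em Step 3 (part (ii) at an atom).} Let $\|v\|_1\le\delta$. For upper bounds we may assume $h\ne0$, since otherwise $r=0$. Then $G(-|h|)\le\bar w\le G(|h|)$, and Lemma \ref{lem:cost} with $s=|h|\le\beta\delta$ shows that
\begin{equation}\label{loc}
A(\bar w)\le(1+\beta)\delta .
\end{equation}
So the distance from $\bar w$ to $[p_-,p_+]$ tends to zero as $\delta\downarrow0$, uniformly in $G$.

Suppose that $p_-<p_+$. Then $M(\delta)\sim\alpha\delta(p_+-p_-)$, and (\ref{id3}) gives
\[
\cE(\delta)\le\alpha\delta\Big(\frac1{d_+}-\frac1{d_-}+o(1)\Big)\sim\frac{\kappa\alpha\delta(p_+-p_-)}{d_-d_+}.
\]
For the converse take $w=p_-$ in Lemma \ref{lem:extremal}(ii). Then $\int_0^cD(G)=cd_-\ge\alpha c(1-p_-)\ge\alpha\delta=L$, so that $h\le c$. Now (\ref{low1}) is the matching lower bound.

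\medskip
{\em Step 4 (upper bound in (ii) at a continuity point).} Let $p:=p_-=p_+\in(0,1)$ and $d:=D(p)$, and let $\|v\|_1\le\delta$ and $h\ne0$. By (\ref{loc}),
\[
|h|\,|\bar w-p|\le\eta\delta,\qquad\text{where }\eta:=\beta\,u((1+\beta)\delta)\to0 .
\]
We apply Lemma \ref{lem:cost} with $s=|h|$ once more. If $\bar w\ge p$, it gives $A(\bar w)\le(1+\eta)\delta$. By (\ref{concave}), this implies $|L|(\bar w-p)\le(1+\eta)\alpha\delta u_+(\delta)$.

If $\bar w<p$, put $t:=\int_{-\infty}^0|v|$ and $t':=(t+\eta\delta)/(1+\eta)\in[0,\delta]$. The lemma gives $A(\bar w)\le(1+\eta)t'$, and so $p-\bar w\le(1+\eta)u_-(t')$. Moreover $t'-t\le\eta\delta$ and $\alpha\delta-\kappa t'\ge(1-\alpha)\delta$, whence
\[
|L|\le(1-\alpha)t+\alpha(\delta-t)=\alpha\delta-\kappa t\le\Big(1+\frac\eta{1-\alpha}\Big)(\alpha\delta-\kappa t').
\]
In both cases $|L|\,|\bar w-p|\le(1+o(1))M(\delta)$ and $D(\bar w)\to d$, uniformly in $G$. By (\ref{id3}), $\cE(\delta)\le(1+o(1))\kappa M(\delta)/d^2$.

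\medskip
{\em Step 5 (lower bound in (ii) at a continuity point).} Fix $\theta\in(0,1)$. First let $w:=w_+(\theta\delta)$. For small $\delta$ we have $w<1$, and hence $A(w)=\theta\delta$. Put $G:=F$ on $(-\infty,-\beta\delta)$ and $G:=F\vee w$ on $[-\beta\delta,\infty)$. Then
\[
\|v\|_1\le\theta\delta+\beta\delta\,\big(w-F(-\beta\delta)\big)=\theta\delta+o(\delta),
\]
which is at most $\delta$ for small $\delta$. Since $L\le-\alpha\theta\delta$, we have $-\beta\delta\le h<0$, and so $\bar w=w$. By (\ref{id3}) and (\ref{concave}),
\[
\cE(\delta)\ge(1+o(1))\,\theta^2\kappa\,\alpha\delta\,u_+(\delta)/d^2 .
\]

Second, let $t\in[0,\delta]$ and apply Lemma \ref{lem:extremal}(ii) with $w:=w_-(\theta t)$. We have $\int_0^c(F-w)\ge(1-\theta)\delta$, whereas
\[
\int_0^{\beta\delta}(F-w)\le\beta\delta\,\big(F(\beta\delta)-w_-(\delta)\big)=o(\delta).
\]
For small $\delta$ and all $t\in[0,\delta]$ it follows that $c>\beta\delta\ge h$. So (\ref{low1}) and (\ref{concave}) give
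\[
\cE(\delta)\ge(1+o(1))\,\theta\kappa\,(\alpha\delta-\kappa t)\,u_-(t)/d^2
\]
uniformly in $t$. Thus $\liminf_{\delta\downarrow0}\cE(\delta)/M(\delta)\ge\theta^2\kappa/d^2$. Letting $\theta\uparrow1$ completes the proof.\hfill$\Box$

\section{Remaining proofs}\label{sec:rest}

Whenever the level is fixed, we keep the normalization $m=0$ and the notation of Section \ref{sec:proof}.

\subsection{Proof of Proposition \ref{directional}}

By the reflection described in Section \ref{sec:reg}, it suffices to consider $\alpha>1/2$. For $G=F+\varepsilon_nv_n$ we have $h=O(\varepsilon_n)$ by (\ref{id1}). Hence (\ref{id3}) gives
\[
\frac{|r|}{\varepsilon_n}\le\frac\kappa{d_+}\Big(\frac{\Lambda(h)}{\varepsilon_n}+\|v_n-v\|_1+\int_{-|h|}^{|h|}|v|\Big)\longrightarrow0,
\]
where $v$ now denotes the limit of $(v_n)$. It remains to note that $\dot\cR_{\alpha;F}$ is continuous and positively homogeneous.\hfill$\Box$

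\subsection{Proof of Corollary \ref{cor:fixed}}

(i): The limit follows from Theorem \ref{main}(ii) and $u_\pm(0+)=u_\pm(0)=p_+-p_-$. If $p_-=p_+$, then $\dot\cR_{\alpha;F}$ is linear and bounded, and so it is a Fr\'echet derivative. Conversely, let $T$ be a Fr\'echet derivative. Proposition \ref{directional}, applied along segments, shows that $T(G-F)=\dot\cR_{\alpha;F}(G-F)$ for all $G\in\F_1$. Hence $\cE(\delta)=o(\delta)$, and so $p_-=p_+$.

(ii) and (iii): Let $\mu(s):=F(s)-F(-s)$. We have $A(w)\ge s(w-F(s))$ and $A(w)\ge s(F(-s)-w)$, as well as $A(F(\pm s))\le s\mu(s)$. Therefore
\begin{equation}\label{umu}
u(t)\le\mu(s)+2t/s\quad\text{and}\quad\mu(s)\le u(s\mu(s))\qquad\text{for all }s,t>0.
\end{equation}
If $\mu(s)=O(s^b)$, the choice $s=t^{1/(1+b)}$ gives $u(t)=O(t^{b/(1+b)})$. The second inequality gives the converse. Likewise, $u(t)=O(t)$ if and only if $\mu(s)=0$ for some $s>0$. Also $u(t)\ge tu(1)>0$ for $0<t\le1$. Now use (\ref{order}).

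(iv): Here $A(w)\sim(w-p_+)^2/(2F'(m))$ as $w\to p_+$, so that $u_\pm(\delta)\sim\sqrt{2F'(m)\delta}$. The claim follows from $\alpha\delta u_+(\delta)\le M(\delta)\le\alpha\delta\,(u_+(\delta)\vee u_-(\delta))$.\hfill$\Box$

\subsection{Proof of Corollary \ref{cor:curve}}

By reflection it suffices to treat levels $\alpha>1/2$. Write $m_\alpha:=\cR_\alpha(F)$, and let $X$ have distribution function $F$. The map $\alpha\mapsto m_\alpha$ is continuous and nondecreasing \cite[Proposition 1]{HK}.

(i): Assume the two conditions, and let $\varepsilon>0$. By (\ref{id3}),
\[
\cE_{\alpha;F}(\delta)\le\alpha\delta\Big(\frac1{1-\alpha}-\frac1\alpha\Big)=\frac{\kappa\delta}{1-\alpha}.
\]
So there is a compact interval $I\subseteq(1/2,1)$ outside which $q(\alpha)\cE_{\alpha;F}(\delta)\le\varepsilon\delta$ for all $\delta$. The compact set $\{m_\alpha:\alpha\in I\}$ consists of continuity points of $F$. By (\ref{umu}) with $s=\sqrt\delta$, we thus have $u(\delta)\to0$ uniformly in $\alpha\in I$. The last bound in Theorem \ref{main}(i) gives $\sup_{\alpha\in I}\cE_{\alpha;F}(\delta)=o(\delta)$. This proves sufficiency.

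The continuity condition is necessary by Corollary \ref{cor:fixed}(i). For the condition on $q$, fix $\delta>0$ and let $\alpha\uparrow1$. We have $A(1)=\ex[(X-m_\alpha)^+]$, $A(0)=\ex[(X-m_\alpha)^-]$ and $\alpha A(1)=(1-\alpha)A(0)$. Hence $A(1)\to0$, whether $m_\alpha$ stays bounded or tends to infinity. By convexity, $A(\alpha p_+)\le(1-\alpha)A(0)\le A(1)$. So eventually $u(\delta)\ge1-\alpha p_+\ge d_+$, and then
\[
B(\delta)=\lambda^{-1}(\alpha\delta)-\frac{(1-\alpha)\delta}{d_+}\ge\frac{\alpha\delta-A(1)}{1-\alpha}-\delta .
\]
Here we used that $\lambda(t)\le(1-\alpha)t+A(1)$ for $t\ge0$. Theorem \ref{main}(i) now gives
\[
\limsup_{\alpha\uparrow1}\frac{q(\alpha)}{1-\alpha}\le\frac{23}\delta\,\sup_\alpha q(\alpha)\cE_{\alpha;F}(\delta),
\]
and we let $\delta\downarrow0$.

(ii): Put $\delta:=\|G-F\|_1$. The measure $\nu(dx):=|G(x)-F(x)|\,dx+\delta\,dF(x)$ has mass $2\delta$. By (\ref{id1}) and (\ref{id3}) there is a constant $C_I$ such that
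\[
|r_\alpha(G)|\le C_I\,\nu\big([m_\alpha-C_I\delta,\,m_\alpha+C_I\delta]\big)\le2C_I\delta,\qquad\alpha\in I.
\]
Let $c_F:=\inf_y\ex[|X-y|]>0$. The function $\cU_{\alpha'}(F)$ is $1$-Lipschitz, vanishes at $m_{\alpha'}$, and equals $(\alpha'-\alpha)\ex[|X-m_\alpha|]$ at $m_\alpha$. Hence $|m_\alpha-m_{\alpha'}|\ge c_F|\alpha-\alpha'|$. For each $x$, the set $\{\alpha:|m_\alpha-x|\le C_I\delta\}$ thus has length at most $2C_I\delta/c_F$. Fubini's theorem gives $\int_I|r_\alpha(G)|\,d\alpha\le4C_I^2\delta^2/c_F$. Together with the pointwise bound, this proves the claim.\hfill$\Box$

\subsection{Proof of Theorem \ref{rate}}

Below, $C$ denotes constants that depend only on $\alpha$ and $F$. Let $W:=\sum_{i=1}^n\xi_i$.

(i): We use the following result of Chen and Shao \cite[Theorem 2.1]{CS}. Let $X_1,\dots,X_n$ be independent, and let the $\xi_i$ be centered functions of the respective $X_i$ with $\sum_i\ex[\xi_i^2]=1$. Let $S$ be a function of $X_1,\dots,X_n$, and let $S_i$ be a function of $(X_j)_{j\ne i}$. If $b>0$ satisfies $\sum_i\ex[|\xi_i|(b\wedge|\xi_i|)]\ge1/2$, then
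\begin{equation}\label{CS}
\sup_z\big|\pr[W+S\le z]-\pr[W\le z]\big|\le4b+\ex[|WS|]+\sum_{i=1}^n\ex[|\xi_i(S-S_i)|].
\end{equation}
In our setting $b=Cn^{-1/2}$ is admissible by monotone convergence. Take $G=\widehat F_n$, and put
\[
K:=\|\widehat F_n-F\|_\infty,\qquad S:=\frac{\kappa\sqrt n}\sigma\int_0^h(\widehat F_n-F).
\]
By (\ref{id2}), $W+S=\sqrt n\,\lambda(h)/\sigma$. Since $\lambda$ is an increasing bijection, the left-hand side of (\ref{CS}) is the quantity to be estimated. By (\ref{id1}) we have $\sqrt n|h|\le C|W|$, and so $|S|\le C|W|K$. The Dvoretzky--Kiefer--Wolfowitz inequality $\pr[K>x]\le2e^{-2nx^2}$ (see \cite{Massart}) gives $\ex[K^2]\le1/n$.

Define $h_i,K_i,S_i$ like $h,K,S$, but with $X_i$ replaced by $0$. Then $|K-K_i|\le1/n$, and $|h-h_i|\le\beta|X_i|/n\le C|\xi_i|/\sqrt n$ by the Lipschitz bound in (\ref{id1}). Therefore
\[
|S-S_i|\le C\sqrt n\,\big(|h|/n+|h-h_i|K_i\big)\le C\big(|W|/n+|\xi_i|K_i\big).
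\]
Since $K_i$ is independent of $\xi_i$ and $\ex[|\xi_iW|]\le n^{-1/2}$, the sum in (\ref{CS}) is at most $Cn^{-1/2}$. Finally, $\sum_{i\ne j}\xi_i\xi_j$ has second moment at most $2$. Hence
\[
\ex[W^2K]\le\sum_{i=1}^n\ex[\xi_i^2]\,\ex[K_i+1/n]+\sqrt{2\,\ex[K^2]}\le Cn^{-1/2}.
\]
This bounds $\ex[|WS|]$ and proves (i).

(ii): Let $\Gamma_n(z):=\pr[W\le z]-\Phi(z)$. Substitute $z=\lambda_0(x)/\sigma$, and put $\psi_n(z):=\kappa\sqrt n\,\Lambda(x/\sqrt n)/\sigma$. Then $z-\psi_n(z)=\sqrt n\,\lambda(x/\sqrt n)/\sigma$ defines an increasing bijection of $\R$. By (i), $|\Delta_n-\widetilde\Delta_n|\le Cn^{-1/2}$, where
\[
\widetilde\Delta_n:=\sup_z\big|\Gamma_n(z-\psi_n(z))-\pi_n(z)\big|,\qquad\pi_n(z):=\Phi(z)-\Phi(z-\psi_n(z))\ge0 .
\]
The function $\psi_n$ satisfies the assumptions of Lemma \ref{lem:shift} with $\ell=\beta$. So $\|\pi_n\|_\infty$ lies between two constant multiples of $\omega_n$. By Lemma \ref{lem:sums},
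\[
\widetilde\Delta_n\le\|\Gamma_n\|_\infty+\|\pi_n\|_\infty\le C(\tau_n+\omega_n+n^{-1/2}).
\]
Conversely, $\pi_n\ge0$ implies $\widetilde\Delta_n\ge\sup(-\Gamma_n)$. Lemma \ref{lem:sums} then gives $\tau_n\le C(\widetilde\Delta_n+1/n)$, and in turn
\[
\omega_n\le C\|\pi_n\|_\infty\le C\big(\widetilde\Delta_n+\|\Gamma_n\|_\infty\big)\le C\big(\widetilde\Delta_n+n^{-1/2}\big).
\]
This proves (ii).\hfill$\Box$

\subsection{Proof of Corollary \ref{cor:rate}}

By Theorem \ref{rate}, $\Delta_n=O(n^{-\gamma/2})$ if and only if both $\tau_n$ and $\omega_n$ are $O(n^{-\gamma/2})$.

Since $\tau_n\ge n\,\pr[|Y_1|>\sigma\sqrt n]$, the bound on $\tau_n$ implies (a). Conversely, under (a), integration by parts gives
\[
\ex[Y_1^2\eins_{\{|Y_1|>x\}}]=O(x^{-\gamma}),\qquad\ex[Y_1^4\eins_{\{|Y_1|\le x\}}]=O(x^{2-\gamma}),
\]
and for $\gamma<1$ also $\ex[|Y_1|^3\eins_{\{|Y_1|\le x\}}]=O(x^{1-\gamma})$. These estimates give the bound on $\tau_n$, except for the second term of (\ref{tau}) when $\gamma=1$. That term is $O(n^{-1/2})$ if and only if the truncated moment in (c) is bounded along $x=\sigma\sqrt n$. Under (a), this moment changes by $O(1)$ between consecutive such points. Thus $\tau_n=O(n^{-\gamma/2})$ is equivalent to (a) and (c).

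If $\omega_n=O(n^{-\gamma/2})$, then the choice $x=\pm1$ and monotonicity give $\Lambda(t)=O(|t|^{1+\gamma})$ as $t\to0$. Conversely, this bound extends to all $t$ because $\Lambda(t)\le|t|$, and it then yields $\omega_n=O(n^{-\gamma/2})$. It is equivalent to (b), since $\Lambda(t)+\Lambda(-t)=\int_0^t\pr[0<|X_1-m|\le s]\,ds$ for $t>0$ and the integrand is nondecreasing.\hfill$\Box$

\appendix

\section{Two lemmas on normal approximation}

With $\|\Gamma_n\|_\infty$ in place of $\sup(-\Gamma_n)$, the following lemma is classical \cite{Rozovskii,Hall,HB}. We need the one-sided form, and we include a proof of both bounds.

\begin{lemma}\label{lem:sums}
Let $(Z_i)$ be i.i.d.\ with mean $0$ and variance $1$. Put $\xi_i:=Z_i/\sqrt n$ and $\Gamma_n(z):=\pr[\sum_{i=1}^n\xi_i\le z]-\Phi(z)$, and let $\tau_n$ be as in (\ref{tau}). Then, for a constant $C$ depending only on the law of $Z_1$,
\[
\|\Gamma_n\|_\infty\le C(\tau_n+n^{-1/2})\qquad\text{and}\qquad\tau_n\le C\big(\sup(-\Gamma_n)+1/n\big).
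\]
\end{lemma}

\begin{proof}
It suffices to consider large $n$. By dominated convergence, $\tau_n\to0$. Write $\xi:=\xi_1$, $g(t):=\ex[e^{it\xi}]$ and
\[
\chi(t):=n(g(t)-1)+t^2/2=n\,\ex\big[e^{it\xi}-1-it\xi+t^2\xi^2/2\big].
\]
Taylor's formula, used separately on $\{|\xi|\le1\}$ and on $\{|\xi|>1\}$, gives
\begin{equation}\label{chi}
|\chi(t)|\le\tau_n(t^2+t^4)\quad(t\in\R),\qquad|\chi'(t)|\le C\tau_n\quad(|t|\le2).
\end{equation}
For all $y\in\R$ we have $\cos y-1+y^2/2\ge c_0(y^2\wedge y^4)$ with an absolute constant $c_0>0$, and $|\sin y-y+y^3\eins_{\{|y|\le1\}}/6|\le2(y^2\wedge y^4)$. Considering the real and imaginary parts of $\chi(1)$, we conclude that $|\chi(1)|\ge c_1\tau_n$ with an absolute constant $c_1>0$.

There is some $\eta>0$ such that $|g(t)|\le e^{-t^2/(4n)}$ for $|t|\le\eta\sqrt n$. For these $t$,
\begin{equation}\label{cf}
|g(t)^n-e^{-t^2/2}|\le n\,|g(t)-e^{-t^2/(2n)}|\,e^{-t^2/8}\le(\tau_n+1/n)(t^2+t^4)\,e^{-t^2/8}.
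\end{equation}
Esseen's smoothing inequality \cite[Section XVI.3]{Feller} states that
\[
\|\Gamma_n\|_\infty\le C\int_{-T}^T\frac{|g(t)^n-e^{-t^2/2}|}{|t|}\,dt+\frac CT\qquad\text{for all }T>0.
\]
The choice $T=\eta\sqrt n$ proves the first assertion.

The integrable function $\Gamma_n$ has the Fourier transform
\[
\widehat\Gamma_n(t):=\int e^{itz}\Gamma_n(z)\,dz=\frac it\big(g(t)^n-e^{-t^2/2}\big).
\]
For $|t|\le2$ we have $n\log g(t)=-t^2/2+\chi(t)+O(1/n)$, and so $g(t)^n-e^{-t^2/2}=e^{-t^2/2}\chi(t)+O(\tau_n^2+1/n)$. Let $0<a\le1/2$. By (\ref{chi}) and (\ref{cf}),
\[
|\widehat\Gamma_n(t)|+\big|\widehat\Gamma_n(1+t)-ie^{-1/2}\chi(1)\big|\le C(a\tau_n+\tau_n^2+1/n)\qquad\text{for }|t|\le a,
\]
with $C$ independent of $a$. Let $V$ have the symmetric triangular distribution on $[-a,a]$. Its characteristic function $k$ is nonnegative with $\int k=2\pi/a$. By Fubini's theorem,
\[
\big|\ex[\widehat\Gamma_n(1+V)]\big|\le\int k|\Gamma_n|=\int k\Gamma_n+2\int k\Gamma_n^-\le\big|\ex[\widehat\Gamma_n(V)]\big|+\frac{4\pi}a\sup(-\Gamma_n).
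\]
Consequently $c_1e^{-1/2}\tau_n\le C(a\tau_n+\tau_n^2+1/n)+(4\pi/a)\sup(-\Gamma_n)$. For a sufficiently small fixed $a$ and all large $n$, the terms $Ca\tau_n$ and $C\tau_n^2$ can be absorbed into the left-hand side.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $\psi:\R\to[0,\infty)$ be $\ell$-Lipschitz with $\psi(0)=0$, nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. Assume that $z\mapsto z-\psi(z)$ is nondecreasing, and put $\pi(z):=\Phi(z)-\Phi(z-\psi(z))$. Then $C^{-1}\|\psi\varphi\|_\infty\le\|\pi\|_\infty\le C\|\psi\varphi\|_\infty$ with $C$ depending only on $\ell$.
\end{lemma}

\begin{proof}
The set $N:=\{z:|z|\psi(z)\le1\}$ is a closed interval around $0$. For $z\in N$ and $y\in[z-\psi(z),z]$ we have $|y^2-z^2|\le2|z|\psi(z)+\psi(z)^2\le2+\ell$. So $\pi$ and $\psi\varphi$ are comparable on $N$.

Now let $z$ lie beyond a finite endpoint $z_0$ of $N$, at distance $x$ from it. Since $\psi(z_0)=1/|z_0|$,
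\[
\psi(z)\varphi(z)\le\big(1/|z_0|+\ell x\big)\,e^{-|z_0|x}\,\varphi(z_0)\le(1+\ell)\,\psi(z_0)\varphi(z_0).
\]
The interval $[z-\psi(z),z]$ is covered by $[z_0-\psi(z_0),z_0]$ and the half-line beyond $z_0$. By Mills' inequality, $\pi(z)\le\pi(z_0)+\varphi(z_0)/|z_0|=\pi(z_0)+\psi(z_0)\varphi(z_0)$. Hence both suprema over $\R$ are comparable to the supremum of $\psi\varphi$ over $N$.
\end{proof}

\end{document}
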